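# The Optimal Local Rate of Douglas–Rachford Path Following under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Douglas–Rachford splitting interior point method (DRSIP) of Nie, Ma, Wen and Zhang moves along tangents to paths of a barrier-smoothed fixed-point residual. We determine the best worst-case rate of such steps near a strictly complementary solution of a semidefinite program, over all step sizes and barrier reduction parameters in the unit interval. Let $D_k$ be the distance to the solution set plus the barrier parameter $\mu^k$. We construct a strictly feasible program with a strictly complementary solution such that every superlinearly convergent run that stays near this solution, and starts outside a thin wedge, satisfies $\sum_k D_k^2/D_{k+1}<\infty$. For these runs $D_{k+1}=O(D_k^2)$ is impossible, and so is $D_{k+1}=O(k\log k\,D_k^2)$. The bound is exact: near any strictly complementary solution of any semidefinite program, an explicit step size attains $D_{k+1}=O(K_kD_k^2)$ whenever $\sum_k1/K_k<\infty$ and $D_0^2/\mu^0$ is small. DRSIP itself, with Armijo constant at most $4/9$, is much slower on the suitably scaled example. From every nearby start outside one hyperplane, it converges linearly with ratio $1/2$ to a solution that is not strictly complementary.

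**Keywords:** semidefinite programming, Douglas–Rachford splitting, path-following, strict complementarity, lower bounds

**Mathematics Subject Classification:** 49M15, 65K05, 90C22, 90C51

## 1 Introduction

Let $\mathbb E$ be a space of block-diagonal symmetric matrices, with scalar blocks allowed, and let $\mathcal K$ be its positive semidefinite cone. For a surjective linear map $\mathcal A:\mathbb E\to\mathbb R^n$, we study the pair

$$
\text{(P)}\ \ \min\{\langle c,x\rangle:\mathcal Ax=b,\ x\in\mathcal K\},\qquad
\text{(D)}\ \ \max\{b^Ty:\mathcal A^*y+s=c,\ s\in\mathcal K\}.
$$

An optimal pair is *strictly complementary* if $x+s\succ0$. This condition allows non-unique solutions, and hence singular Newton systems.

Smoothing and nonsmooth Newton methods are usually analyzed under nondegeneracy, which removes this singularity [5, 12]. Interior point methods can avoid that assumption by keeping close to the central path. Luo et al. [8] obtain orders approaching two by repeated centering, and Kojima et al. [6] obtain quadratic convergence with a predictor-corrector method.

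For Douglas–Rachford splitting (DRS), strict complementarity of the limit gives linear convergence [4]. Hu et al. [2] prove superlinear convergence of Newton methods for splitting residuals under smoothness and an error bound. Like Li et al. [7], they regularize the Jacobian by a multiple of the current residual norm.

Nie et al. [9] instead smooth the DRS residual with a barrier, and update the point and the barrier parameter together in one tangent step; see [10] for related Newton–splitting correspondences. For their method, DRSIP, they state $D_{k+1}\le CD_k^2$ and R-quadratic convergence under strict complementarity alone [9, Theorems 6 and 7]. We ask which rates tangent steps can achieve under this assumption.

### 1.1 Contributions

1. **A lower bound for all parameter choices.** On an explicit example, every superlinear run that remains near a given strictly complementary solution, and starts outside a thin wedge, has $\sum D_k^2/D_{k+1}<\infty$ (Theorem 1). Its parameters may be chosen with full knowledge of the problem. Scaling the data makes the wedge arbitrarily thin.

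2. **A matching step size rule.** Near any strictly complementary solution, if $D_0^2/\mu^0$ is small, any positive sequence $K_k$ with summable reciprocals can serve as the quadratic convergence factor (Theorem 2). Thus $K_k=k\log^2k$ is attainable, while $K_k=k\log k$ in general is not. We know of no earlier characterization of this kind.

3. **The rate of DRSIP.** On the suitably scaled example, DRSIP with Armijo constant at most $4/9$ converges only linearly from all nearby starts outside a hyperplane (Theorem 3). Linear attraction of Newton's method to critical solutions, from starts near them, is known [3], and Bao et al. [1] discuss a related drift in a numerical example. Here the run starts arbitrarily near a strictly complementary solution and is driven away from it.

Consequently, Theorems 6 and 7 of [9] fail under strict complementarity as defined above and in [9, Definition 2]. The quadratic estimate does hold under the stronger blockwise condition in [9, Lemma 3(i)]; see Remark 2.

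### 1.2 Organization

Section 2 describes tangent steps, and Section 3 computes them on the example. Section 4 proves the matching bounds. Section 5 analyzes DRSIP, and Section 6 concludes.

### 1.3 Notation

We use the trace inner product and its norm. The maps $\Pi$ and $\mathcal P=\mathcal A^\dagger\mathcal A$ are the projections onto $\mathcal K$ and $\operatorname{Range}\mathcal A^*$. The letter $C$ denotes a positive constant that may change between occurrences, and $\asymp$ means equality up to such factors. A prime marks the next iterate.

## 2 Tangent steps based on the fixed-point mapping

### 2.1 The residual mapping

Fix $\gamma>0$ and the barrier $g=-\log\det$. For $\mu\ge0$ set

$$
x=\tfrac12\big(z+(z^2+4\gamma\mu I)^{1/2}\big),\qquad s=(x-z)/\gamma .
$$

Then $xs=\mu I$, and $x=\operatorname{prox}_{\gamma\mu g}(z)$ for $\mu>0$. The DRS residual of [9] is

$$
F(z,\mu)=\mathcal A^\dagger(\mathcal Ax-b)-\gamma(\mathcal I-\mathcal P)(s-c). \tag{1}
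$$

Write $\bar F=F(\cdot,0)$ and $J=\partial_zF$. The root set $\Omega_0$ of $\bar F$ consists of the points $x-\gamma s$ with $(x,s)$ optimal. A root is strictly complementary exactly when it is a nonsingular matrix. Put

$$
D=\operatorname{dist}(z,\Omega_0)+\mu,\qquad \Theta=\tfrac12(\|F\|^2+\mu^2).
$$

**Definition 1.** A *run* is a sequence $(z^k,\mu^k)$ with $\mu^k>0$ generated by

$$
J\Delta z=-F+\eta\mu\,\partial_\mu F,\qquad z'=z+\tau\Delta z,\qquad \mu'=(1-\eta\tau)\mu, \tag{2}
$$

where $\eta=\eta^k\in[0,1]$ and $\tau=\tau^k\in(0,1]$ are arbitrary. It is *superlinear* if $D_{k+1}/D_k\to0$.

We write $\nu=1-\eta$ and $\hat z=z+\Delta z$, so that

$$
(z',\mu')=(1-\tau)(z,\mu)+\tau(\hat z,\nu\mu). \tag{3}
$$

Two rules appear in [9], with constants $\alpha_1>0$ and $\bar\eta,\rho,\sigma\in(0,1)$.

- **Rule I** (Algorithm 1 there) takes $\nu=\min\{\alpha_1\|F\|,1-\bar\eta\}$ and the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ with $\Theta'\le(1-2\sigma\tau)\Theta$.
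- **Rule II** (the local iteration (21) there) takes $\nu=\alpha_1\|\bar F(z)\|$ and $\tau=1$.

**Normalization.** Given $L>0$, replace $(z,\gamma\mu,b,\gamma c)$ by $(z/L,\gamma\mu/L^2,b/L,\gamma c/L)$ and set the new $\gamma$ equal to $1$. This divides $F$ by $L$, maps runs to runs with the same parameters, and changes $D$ by bounded factors. Theorems are stated in the original variables. Lemmas and proofs use normalized variables, with $L=1$ for general programs.

### 2.2 Primal-dual form of a step

**Lemma 1.** *For $\mu>0$, $J$ is invertible, and $\|J^{-1}\|\le C/\mu$ on bounded sets. Moreover, $\hat z=\hat x-\hat s$, where*

$$
\mathcal A\hat x=b,\qquad \hat s-c\in\operatorname{Range}\mathcal A^*,\qquad \hat s+s\hat xs/\mu=(1+\nu)s. \tag{4}
$$

*After a full step ($\tau=1$), $x'-\hat x=s'-\hat s$ and $\|F(z',\mu')\|=\|s'-\hat s\|$.*

*Proof.* The operator $H=\partial_zx$ is the inverse of $h\mapsto h+\mu x^{-1}hx^{-1}$. Let $x_i$ and $s_i=\mu/x_i$ be the eigenvalues of $x$ and $s$. The eigenvalues of $H$ have the form $\mu/(\mu+s_is_j)$, and those of $\mathcal I-H$ have the form $\mu/(\mu+x_ix_j)$. On bounded sets both are at least $\mu/C$. By (1),

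$$
J=\mathcal PH+(\mathcal I-\mathcal P)(\mathcal I-H)=\tfrac12\mathcal I+\tfrac12(2\mathcal P-\mathcal I)(2H-\mathcal I). \tag{5}
$$

As $2\mathcal P-\mathcal I$ is orthogonal, $\|Jh\|\ge\frac12(1-\|2H-\mathcal I\|)\|h\|\ge\mu\|h\|/C$.

Let $\hat x,\hat s$ be the linearizations of $x,s$ at $(z,\mu)$, evaluated at $(\hat z,\nu\mu)$. Equation (2) says that they satisfy the affine constraints. Linearizing $s=\mu x^{-1}$ gives the last equation of (4). Finally, a full step has $x'-s'=\hat x-\hat s$, so (1) gives $F(z',\mu')=(2\mathcal P-\mathcal I)(s'-\hat s)$. ∎

### 2.3 Geometry near a strictly complementary root

The next lemma is in the spirit of the linearization in [4].

**Lemma 2.** *Let $\bar z$ be a strictly complementary root. Then $F$ is analytic near $(\bar z,0)$, and near $\bar z$ the set $\Omega_0$ coincides with an affine space $\bar z+V$. For all roots $z^\circ$ near $\bar z$ and all $h$,*

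$$
\operatorname{dist}(h,V)\le C\|J(z^\circ,0)h\|. \tag{6}
$$

*Furthermore, $D\asymp\sqrt\Theta$ near $(\bar z,0)$.*

*Proof.* Analyticity follows from $\bar z^2\succ0$. Partition matrices according to the positive and negative eigenspaces of $\bar z$. Let $V$ consist of all $\operatorname{diag}(h_+,h_-)\in\mathbb E$ with $\operatorname{diag}(h_+,0)\in\ker\mathcal A$ and $\operatorname{diag}(0,h_-)\in\operatorname{Range}\mathcal A^*$.

Every optimal $x$ is complementary to every optimal $s$, so $\Omega_0\subseteq\bar z+V$. Conversely, points of $\bar z+V$ near $\bar z$ split into feasible complementary pairs and are roots.

At $(z^\circ,0)$, the operator $H=\Pi'(z^\circ)$ is the identity on the first diagonal block and zero on the second. On the off-diagonal block its eigenvalues lie in $(0,1)$. By (5), $Jh=0$ means $Hh\in\ker\mathcal A$ and $(\mathcal I-H)h\in\operatorname{Range}\mathcal A^*$. These two vectors are then orthogonal, which forces the off-diagonal block of $h$ to vanish. Hence $\ker J(z^\circ,0)=V$, and (6) follows by continuity.

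If $z^\circ$ is the projection of $z$ onto $\Omega_0$, then (6) and Taylor's formula give $\|z-z^\circ\|\le C(\|F\|+\mu+D^2)$. Together with $\|F\|\le CD$, this proves the last claim. ∎

## 3 An example with explicit steps

### 3.1 The program

For a scale $L>0$, consider

$$
\min\ \frac L\gamma X_{22}\quad\text{s.t.}\quad X_{12}=0,\quad X_{11}+\sum_{i=1}^{36}t_i=7L,\quad X\in\mathbb S^2_+,\quad t\in\mathbb R^{36}_+. \tag{P$_L$}
$$

Its dual slacks are $S=\begin{pmatrix}p&q\\q&L/\gamma\end{pmatrix}$ and $s_i=p$, with dual objective $-7Lp$. Both problems are strictly feasible, and the unique dual solution is $p=q=0$. Writing $z=(Z,z_1,\dots,z_{36})$, we have

$$
\Omega_0=\Big\{(\operatorname{diag}(u,-L),t):\ u\ge0,\ t\ge0,\ u+\sum_it_i=7L\Big\}.
$$

A root is strictly complementary exactly when $u>0$ and $t>0$. We single out

$$
z^*=L\big(\operatorname{diag}(1,-1),\tfrac16,\dots,\tfrac16\big).
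$$

Normalization reduces the example to $L=\gamma=1$. For $\mu>0$, the relation $xs=\mu I$ gives $s_i=\mu/t_i$ and unique numbers $u,v>0$ and $\theta$ with

$$
X=\begin{pmatrix}u&-u\theta\\-u\theta&u\theta^2+\mu/v\end{pmatrix},\qquad
S=\begin{pmatrix}\mu/u+v\theta^2&v\theta\\v\theta&v\end{pmatrix}. \tag{7}
$$

Define

$$
\ell_1=\sum t_i,\quad \ell_2=\sum t_i^2,\quad e=v-1,\quad f=u+\ell_1-7,\quad E=|e|+|f|,
$$

$$
\omega=u\theta^2/\mu,\qquad \tilde\omega=\min\{\omega,1\},\qquad Q=1+2v\omega+u^2/\ell_2 .
$$

By (4), we may write $\hat X=\operatorname{diag}(\hat u,\hat w)$, $\hat S=\begin{pmatrix}p&q\\q&1\end{pmatrix}$ and $\hat s_i=p$. Define $a$ by $\hat u=(1-a)u$.

**Lemma 3.** *For every $\nu\in[0,1]$,*

$$
a=\frac{(1+2e)\omega+(u\ell_1/\ell_2-1)\nu+uf/\ell_2}{Q},\qquad q=(av-e)\theta, \tag{8}
$$

$$
p=\frac{\mu(f+\nu\ell_1-ua)}{\ell_2},\qquad
\hat w=\frac{\mu(\nu v+e)}{v^2}-\hat u\theta^2,\qquad
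\hat t_i=(1+\nu)t_i-\frac{pt_i^2}{\mu}. \tag{9}
$$

*Proof.* The scalar blocks of (4) give $\hat t_i$. The constraint $\hat u+\sum\hat t_i=7$ then gives $p$.

For $B=\begin{pmatrix}1&0\\-\theta&1\end{pmatrix}$ we have $B^TSB=\operatorname{diag}(\mu/u,v)$. Applying this congruence to the matrix block of (4) yields

$$
p-2\theta q+\theta^2+\frac{\mu\hat u}{u^2}=\frac{(1+\nu)\mu}u,\qquad
q-\theta+\frac{v\theta\hat u}u=0,\qquad
1+\frac{v^2(\hat w+\theta^2\hat u)}\mu=(1+\nu)v.
$$

The last two equations give $q$ and $\hat w$. The first becomes $up/\mu=\nu+(1+2v\omega)a-(1+2e)\omega$. Substituting the formula for $p$ gives $a$. ∎

### 3.2 An invariant region

The affine hull of $\Omega_0$ is the common zero set of

$$
\zeta=-Z_{12}=(u+v)\theta,\qquad \chi_1=Z_{22}+1=u\theta^2+\mu/v-e,
$$

$$
\chi_2=Z_{11}+\sum z_i-7=f-v\theta^2-\mu/u-\sum\mu/t_i .
$$

Put $\chi=|\chi_1|+|\chi_2|$. At $\hat z$ we have $\hat\chi=|\hat w|+37|p|$ and $\hat\zeta=q=m\zeta$, where

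$$
m=\frac{av-e}{u+v}=A_0+\lambda\nu+A_1f-A_2e, \tag{10}
$$

$$
A_0=\frac{v(1+2e)\omega}{(u+v)Q},\quad
\lambda=\frac{v(u\ell_1/\ell_2-1)}{(u+v)Q},\quad
A_1=\frac{uv}{\ell_2(u+v)Q},\quad A_2=\frac1{u+v}.
$$

Near $(\bar z,0)$, for a strictly complementary root $\bar z$, the coefficients $\lambda,A_1,A_2$ are bounded and $A_0\ge\tilde\omega/C$. Also $|a|\le C(\omega+\nu+E)$. Hence, uniformly in $\nu\in[0,1]$,

$$
D\asymp|\zeta|+\chi+\mu,\quad \omega\asymp\zeta^2/\mu,\quad E\le C(\chi+\mu+\zeta^2),\quad
\hat\chi\le C(\zeta^2+\mu\nu+\mu E). \tag{11}
$$

At $z^*$ we have $u=v=\ell_2=1$ and $\ell_1=6$. These values give $\lambda=5/(4+4\omega)$ and $A_1=1/(4+4\omega)$. So near $(z^*,0)$ we have $\lambda>0$, and

$$
\lambda\ge\tfrac98,\qquad A_1\ge\tfrac15,\qquad 0<A_2\le1\qquad\text{whenever }\omega\le\tfrac1{10}. \tag{12}
$$

The 36 scalar variables are there to make $\lambda>1$. Increasing $\nu$ keeps the barrier parameter larger, but near $z^*$ it increases the new off-diagonal error in still greater proportion.

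For $N\ge1$ let

$$
W_N=\{(z,\mu):\ \mu\ge0,\ |\zeta|\ge N^2\mu+\chi/N\}.
$$

**Lemma 4.** *Consider either of the following cases.*

- *(A) $\bar z=z^*$ and $\nu\in[0,1]$ is arbitrary.*
- *(B) $\bar z$ is any strictly complementary root and $\nu\le\beta D$ for a fixed $\beta$.*

*There is $c_0>0$ such that, for every sufficiently large $N$, some neighborhood $U$ of $(\bar z,0)$ has the following property. Every step from $U\cap W_N$ ends in $W_N$ and satisfies*

$$
m\ge c_0\tilde\omega,\qquad\text{and}\qquad m\ge\nu+c_0\omega\ \text{ if }\omega\le\tfrac1{10}. \tag{13}
$$

*Proof.* The constants in this proof do not depend on $N$. Choose $U$ so that $N^2|\zeta|\le1$. On $U\cap W_N$, (11) gives $\tilde\omega\ge N^2|\zeta|/C$, and therefore

$$
E+D\le CN|\zeta|\le C\tilde\omega/N,\qquad \hat\chi\le C|\zeta|(\tilde\omega+\nu)/N^2 .
$$

For large $N$, the terms of (10) containing $e$ and $f$ are thus absorbed by $A_0$. In case (B), so is any bounded multiple of $\nu$. Hence $m\ge\frac98\nu+c_0\tilde\omega$ in case (B), and by (12) also in case (A) with $\omega\le1/10$. For large $N$ this implies

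$$
|\hat\zeta|=m|\zeta|\ge N^2\nu\mu+(\nu/8+c_0\tilde\omega)|\zeta|\ge N^2\nu\mu+\hat\chi/N .
$$

In case (A) with $\omega>1/10$, positivity of $\lambda$ gives $m\ge c_0\tilde\omega\ge c_0/10$. Here $\mu\le C\zeta^2$, so $N^2\nu\mu+\hat\chi/N\le CN^2\zeta^2\le m|\zeta|$ after shrinking $U$.

In all cases $(\hat z,\nu\mu)\in W_N$, and $\hat\zeta$ has the sign of $\zeta$. The part of $W_N$ with a given sign of $\zeta$ is convex, so (3) finishes the proof. ∎

## 4 Local convergence analysis

### 4.1 A lower bound for all parameter choices

**Theorem 1.** *Let $\gamma>0$ and $0<\varepsilon<1/2$. For every sufficiently large $L$ there is a neighborhood $U$ of $(z^*,0)$ with the following property. Every superlinear run on $(\mathrm P_L)$ that remains in $U$ and starts with $|Z^0_{12}|\ge\varepsilon D_0$ satisfies*

$$
\sum_{k=0}^\infty\frac{D_k^2}{D_{k+1}}<\infty .
$$

*Proof.* Take $N\ge7/\varepsilon$ large enough for Lemma 4(A), and take $U$ from that lemma. In the original variables, $W_N$ is given by $|Z_{12}|\ge N^2\gamma\mu/L+L\chi/N$, and $L\chi\le\sqrt{38}\operatorname{dist}(z,\Omega_0)$. If $L\ge\gamma N^2/\varepsilon$, the run therefore starts in $W_N$. By Lemma 4 it remains there, so $D_k\asymp|\zeta_k|$.

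Return to normalized variables. By (3),

$$
r_k:=\zeta_{k+1}/\zeta_k=1-\tau^k+\tau^km_k .
$$

Superlinearity gives $r_k\to0$. Since $m_k\ge c_0\tilde\omega_k>0$, it follows that $\tau^k\to1$ and $\omega_k\to0$. For large $k$, (13) then yields

$$
\mu^{k+1}/\mu^k=1-\tau^k+\tau^k\nu_k\le r_k-c_0\omega_k/2 .
$$

Multiply by $\mu^k/|\zeta_{k+1}|$ and use $\mu\omega\asymp\zeta^2$:

$$
\frac{\mu^{k+1}}{|\zeta_{k+1}|}\le\frac{\mu^k}{|\zeta_k|}-\frac1C\,\frac{\zeta_k^2}{|\zeta_{k+1}|}.
$$

The left side is positive. Summing over $k$ proves $\sum\zeta_k^2/|\zeta_{k+1}|<\infty$, as required. ∎

In particular, no run in $U$ from such a start has both $D_k\to0$ and $D_{k+1}=O(D_k^2)$. By Lemma 2, the same conclusions hold with $\sqrt{\Theta_k}$ in place of $D_k$.

**Remark 1.** The summation argument uses only Lemma 4. For rules with $1-\eta^k\le\beta D_k$ and arbitrary step sizes, it therefore applies near *every* strictly complementary root of the example, to starts in $W_N$ with $N$ large. Theorem 1 does not cover methods that first leave $U$ to approach the central path, or that reset $\mu$ independently of the step.

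### 4.2 A matching upper bound

The following rule sets the next barrier parameter to a multiple of the merit function. This device goes back to Qi et al. [11]. Here the multiple grows with $k$.

**Theorem 2.** *Let $\bar z$ be a strictly complementary root for any program (P), and let $U$ be a neighborhood of $(\bar z,0)$. Let $K_k>0$ satisfy $\sum1/K_k<\infty$, and put $\kappa_k=\min\{K_k,(k+1)^2\}$. There are $\varepsilon_0,C>0$ such that, if $\|z^0-\bar z\|\le\varepsilon_0$, $\mu^0>0$ and $D_0^2\le\varepsilon_0\mu^0$, the choice*

$$
\eta^k=1,\qquad \tau^k=1-2\kappa_k\Theta(z^k,\mu^k)/\mu^k
$$

*defines a superlinear run in $U$ with*

$$
D_{k+1}\le C\,(D_0/\mu^0)\,K_kD_k^2 .
$$

*Moreover, $z^k$ converges R-quadratically to a root.*

*Proof.* Let $(z,\mu)$ be near $(\bar z,0)$, let $z^\circ$ be the projection of $z$ onto $\Omega_0$, and put $\psi=D^2/\mu\ge D$. Expanding $F(z^\circ,0)=0$ around $(z,\mu)$ and using (2) with $\eta=1$ gives $J(\hat z-z^\circ)=O(D^2)$. By Lemma 1, $\|\hat z-z^\circ\|\le C\psi$. Since $\|J-J(z^\circ,0)\|\le CD$, (6) yields

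$$
\|\Delta z\|\le C\psi,\qquad \operatorname{dist}(\hat z,\bar z+V)\le C\psi D. \tag{14}
$$

Set $\vartheta_k=1-\tau^k$. Lemma 2 gives $\vartheta_k\asymp\kappa_k\psi_k$. As long as $\vartheta_k<1$ and the iterates remain near $(\bar z,0)$, (3) and (14) imply

$$
\mu^{k+1}=\vartheta_k\mu^k,\qquad D_{k+1}\le(\vartheta_k+C\psi_k)D_k\le(1+C/\kappa_k)\vartheta_kD_k. \tag{15}
$$

The series $\sum1/\kappa_k$ converges, so $\kappa_k$ is bounded away from zero. Also $\kappa_k\le4^k$. Hence $\psi_{k+1}\le C_*4^k\psi_k^2$ for some $C_*\ge1$.

The numbers $\varphi_k=C_*4^{k+1}\psi_k$ satisfy $\varphi_{k+1}\le\varphi_k^2$, so $\varphi_k\le(4C_*\varepsilon_0)^{2^k}$. Both $\vartheta_k$ and $\|\Delta z^k\|$ are at most $C\varphi_k$, and $\mu^k\le\varepsilon_0$. For small $\varepsilon_0$, induction shows that the run is well defined and stays in the required neighborhood. These bounds also give superlinearity and R-quadratic convergence of $z^k$ to a root.

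Finally, (15) gives

$$
\frac{D_k}{\mu^k}\le\frac{D_0}{\mu^0}\prod_{j\ge0}\Big(1+\frac C{\kappa_j}\Big)\le C\frac{D_0}{\mu^0}.
$$

Substituting this into $D_{k+1}\le C\kappa_k(D_k/\mu^k)D_k^2$ proves the estimate. ∎

**Corollary 1.** *Take $(\mathrm P_L)$, $\varepsilon$ and $U$ as in Theorem 1, and let $K_k>0$. There exists a superlinear run in $U$ with $|Z_{12}^0|\ge\varepsilon D_0$ and $D_{k+1}=O(K_kD_k^2)$ if and only if $\sum1/K_k<\infty$.*

*Proof.* Necessity follows from Theorem 1. For sufficiency, change the off-diagonal entries of $z^*$ to a small $r>0$ and take $\mu^0=r/2$. Then $D_0<2r$, so $|Z^0_{12}|\ge\varepsilon D_0$ and $D_0^2/\mu^0<8r$. Theorem 2 applies. ∎

**Remark 2.** The proof of [9, Theorem 6] bounds $\operatorname{dist}(z,\Omega_0)^2/\mu$ by a constant times $\operatorname{dist}(z,\Omega_0)$. This requires $D/\mu$ to stay bounded, which the iteration does not ensure.

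No such bound is needed if every block of $\bar z$ is definite, as in linear programming. Then $\bar F$ is locally affine and $F=\bar F+\mu G$ with $G$ analytic. For $\nu=O(D)$, the expansion preceding (14) improves to $J(\hat z-z^\circ)=O(\mu D)$. Hence $\|\hat z-z^\circ\|=O(D)$, and (6) shows that a full step has $D'=O(D^2)$. The example shows that a single indefinite $2\times2$ block can destroy this estimate.

## 5 Linear convergence of DRSIP

We now apply Rules I and II to $(\mathrm P_L)$. After normalization, $\alpha_1$ becomes $\alpha=\alpha_1L$, and $\Theta$ is a constant multiple of $M^2$, where

$$
M=\big(\|F\|^2+(L/\gamma)^2\mu^2\big)^{1/2}.
$$

By (1) and (7),

$$
\|F\|^2=2u^2\theta^2+f^2/37+e^2+d^2, \tag{16}
$$

where $d$ is the distance of $(S_{11},\mu/t_1,\dots,\mu/t_{36})$ from the line of constant vectors.

### 5.1 Acceptance of full steps

The next estimates remain uniform as $u\to0$.

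**Lemma 5.** *Fix $t_0>0$. There are constants $C,C_1$ such that the following holds whenever all $t_i\ge t_0$, $\theta\ne0$, and $M$ is sufficiently small. Both rules give $0<\nu\le CM$, and the full step satisfies:*

*(i) $M'\le M/3$ and $t_i'\ge t_i-CM$;*

*(ii) if $\tilde\omega\ge C_1\sqrt M$, then $\omega'\ge2\omega$.*

*Proof.* For small $M$ we have $u,t_i\le8$, and (16) gives

$$
M\asymp\delta:=E+u|\theta|+\theta^2+\mu/u .
$$

By (1), $\|F-\bar F(z)\|=\|x-\Pi(z)\|$. The eigenvalues of $x-\Pi(z)$ are the minima of the paired eigenvalues of $x$ and $s$. Since $\lambda_{\max}(X)\ge u$ and $\lambda_{\max}(S)\ge v$, they are at most $\mu/u$, $\mu/v$ and $\mu/t_i$, respectively. Thus $\nu=O(\delta)$ for both rules. As $\theta\ne0$, neither $F$ nor $\bar F(z)$ vanishes, so $\nu>0$.

Lemma 3 gives

$$
a=\frac{\omega}{1+2\omega+u^2/\ell_2}+O(\delta),\qquad -C\delta\le a\le\tfrac12+C\delta . \tag{17}
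$$

Using $\mu u\omega=u^2\theta^2\le\delta^2$ and $u\theta^2\le\delta^{3/2}$ in (9), we get

$$
|p|\le C\min\{\mu,\delta^2\},\qquad p\le C\mu\delta,\qquad \hat w=O(\delta^{3/2}).
$$

The identity $x'-s'=\hat x-\hat s$ reads

$$
\begin{aligned}
u'&=\hat u-p+\mu'/u'+v'\theta'^2, & (u'+v')\theta'&=q,\\
v'&=1-\hat w+\mu'/v'+u'\theta'^2, & t_i'&=\hat t_i-p+\mu'/t_i'.
\end{aligned} \tag{18}
$$

Dropping positive terms gives $v'\ge1-C\delta$, $t_i'\ge t_i-C\delta$, and

$$
u'\ge(1-a-C\delta)u\ge u/3,\qquad |\theta'|\le(|a|+C\delta)|\theta|. \tag{19}
$$

Consequently $\mu'/u'=O(\delta^2)$ and $v'\theta'^2\le|q\theta'|\le\theta^2/4+O(\delta^2)$. Returning to (18),

$$
u'=(1-a)u+O(\delta),\qquad t_i'=t_i+O(\delta+u|a|). \tag{20}
$$

Since $(1-a)|a|\le1/4$, we obtain $u'|\theta'|\le u|\theta|/4+O(\delta^{3/2})$. It follows that $v'-1=O(\delta^{3/2})$.

The off-diagonal entry of $s'-\hat s=x'-\hat x$ is $-u'\theta'$. Its diagonal entries are $v'\theta'^2+\mu'/u'-p$, $v'-1$, and $\mu'/t_i'-p$. Lemma 1 and $\mu'=O(\delta^2)$ therefore give

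$$
M'\le\tfrac14(2u^2\theta^2+\theta^4)^{1/2}+O(\delta^{3/2}).
$$

If $u\ge t_0$, then $\theta^2=O(\delta^2)$. If $u<t_0$, then $\mu/u\ge\mu/t_i$, and projection onto $(36,-1,\dots,-1)$ gives $d\ge\sqrt{36/37}\,v\theta^2$. In both cases (16) bounds the square root by $1.1M$ for small $M$. This proves (i).

For (ii), (17) and (18) give $|\theta'|\ge\tilde\omega|\theta|/C$ when $\tilde\omega\ge\sqrt M$ and $M$ is small. Hence

$$
\frac{\omega'}\omega=\frac{u'}u\,\frac{\theta'^2}{\theta^2}\,\frac1\nu\ge\frac{\tilde\omega^2}{CM},
$$

which is at least $2$ if $C_1$ is large enough. ∎

### 5.2 Repulsion from strictly complementary solutions

**Theorem 3.** *Apply Rule II, or Rule I with $\sigma\le4/9$, to $(\mathrm P_L)$. Call a starting point* slow *if $z^k$ converges to a root that is not strictly complementary, and*

$$
\lim_{k\to\infty}\frac{D_{k+1}}{D_k}=\frac12,\qquad \liminf_{k\to\infty}\|F(z^k,\mu^k)\|^{1/k}\ge\frac14 .
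$$

*(i) For all $L,\alpha_1>0$ and every strictly complementary root $\bar z$, every neighborhood of $(\bar z,0)$ contains a nonempty open set of slow starting points.*

*(ii) There is an absolute constant $\alpha_0$ such that, if $\alpha_1L\ge\alpha_0$, every starting point sufficiently near $(z^*,0)$ with $\mu^0>0$ and $Z^0_{12}\ne0$ is slow.*

*Proof.* In (ii) put $\bar z=z^*$. Near $(\bar z,0)$ both rules satisfy $\nu\le\beta D$ for some $\beta$. Take $N$ and $U$ from Lemma 4(B). For (i) it suffices to treat starts in $W_N$ with $\mu^0>0$ sufficiently near $(\bar z,0)$.

Let $t_0$ be half the smallest scalar block of $\bar z$. As long as $\theta_k\ne0$, Lemma 5(i) shows inductively that $t_i^k\ge t_0$ and $M_k\le3^{-k}M_0$. Rule I accepts every full step, because $1/9\le1-2\sigma$. Call an index $k$ *escaping* if $\tilde\omega_k\ge C_1\sqrt{M_k}$.

*Step 1: an escaping index exists.* Suppose not. Then $a_k=O(\sqrt{M_k})$ by (17). By (20), the total change in $u$ and $t$ is $O(\sqrt{M_0})$. The run therefore stays in any prescribed neighborhood of $(\bar z,0)$, with $\omega_k\le1/10$, if it starts close enough. The inequalities below give $m_k>0$, so $\theta_k\ne0$ persists by induction.

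Put $T=|\zeta|/\mu$. Then $T'=Tm/\nu$ and $\omega\asymp T|\zeta|$.

We first show that in case (ii) the run enters $W_N$. For Rule I, (16) gives $A_1f-A_2e\ge-C\nu/\alpha$. For Rule II, let $\bar e,\bar f$ be the values of $e,f$ at $(z,0)$, so that $|\bar e|+|\bar f|\le C\nu/\alpha$. Near $z^*$, the scalar blocks of $x-\Pi(z)\succeq0$ equal $\mu/t_i\ge5\mu$, and its matrix block has spectral norm at most $2\mu$. Thus $f\ge\bar f+180\mu$ and $e\le\bar e+2\mu$. By (12), we again have $A_1f-A_2e\ge-C\nu/\alpha$.

These constants are absolute. For $\alpha\ge\alpha_0$ with $\alpha_0$ large, (10) and (12) yield

$$
m\ge\tfrac{17}{16}\nu+\omega/C .
$$

Hence $T_k\to\infty$. For large $T$ we have $\|F\|\ge|\zeta|/C$ and $\|F-\bar F(z)\|\le C\mu\le\|F\|/2$, so $E\le C\nu$ under either rule. By (11),

$$
\chi'\le C(\zeta^2+\mu\nu)\le C|\zeta|(\omega+\nu)/T\le C|\zeta'|/T .
$$

Thus $\chi_k/|\zeta_k|$ and $\mu^k/|\zeta_k|$ tend to zero, and the run enters $W_N$.

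In both cases the run now remains in $U\cap W_N$, where $\nu\le C|\zeta|$. By (13), there is $c_1>0$ with

$$
T_{k+1}\ge T_k(1+c_1T_k),\qquad |\zeta_{k+1}|\ge c_1T_k\zeta_k^2 .
$$

The first inequality gives $T_k\to\infty$ and $c_1T_{k+1}\ge(c_1T_k)^2$. So there is $c_2>0$ with $\log(c_1T_k)\ge c_22^{k+1}$ for large $k$. The second inequality then gives

$$
2^{-k-1}\log|\zeta_{k+1}|\ge2^{-k}\log|\zeta_k|+c_2
$$

for all large $k$. This contradicts $|\zeta_k|<1$.

*Step 2: the rate after escape.* By Lemma 5, all later indices are escaping, $\theta_k$ never vanishes, and $\omega_k\to\infty$. Thus $a_k\to1/2$.

By (17) and (19), $|\theta'|/u'\le(1+C\delta)|\theta|/u$ and $\mu'/u'^2\le9\nu\mu/u^2$. Since $\sum\delta_k<\infty$, both $|\theta_k|/u_k$ and $\mu^k/u_k^2$ are bounded. Now (18) gives

$$
\frac{u'}u=1-a+O\Big(\frac\mu u+\frac{\nu\mu}{u^2}+\frac{\theta^2}u\Big)\to\frac12,
\qquad\text{and hence}\qquad
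\frac{\theta'}\theta=\frac{av-e}{u'+v'}\to\frac12 .
$$

By (20), $t^k$ converges to some $t^\dagger$. Therefore $z^k\to(\operatorname{diag}(0,-1),t^\dagger)$, a root that is not strictly complementary. The bound on $\|F\|$ follows from $\|F\|\ge\sqrt2\,u|\theta|$.

Scaling $(u,t)$ by $7/(7+f)$ produces a root that differs from $z$ by $O(\delta)$ outside the off-diagonal entries. Hence

$$
\operatorname{dist}(z^k,\Omega_0)=\sqrt2\,|\zeta_k|+O(3^{-k}),\qquad \mu^k=O(3^{-k}).
$$

Since $\zeta_{k+1}/\zeta_k\to1/2$, the $O(3^{-k})$ terms are $o(|\zeta_k|)$. Thus $D_{k+1}/D_k\to1/2$, in the original variables as well. ∎

## 6 Conclusions

Near a strictly complementary solution, tangent path following can attain $D_{k+1}=O(K_kD_k^2)$ for any $K_k$ with summable reciprocals, provided $D_0^2/\mu^0$ is small. On the example, no choice of parameters does better among superlinear runs that stay near $z^*$ and start outside the wedge. The obstruction is that each fast step uses up part of the ratio $\mu/|\zeta|$, and tangent steps near $z^*$ cannot restore it.

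The rules of DRSIP exhaust this ratio, after which the iterates move along the optimal face and converge linearly. This is an asymptotic statement about a problem with non-unique solutions, and it does not conflict with the fixed-tolerance experiments in [9].
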